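# The price of uniformity in turnpike theorems for finite Markov decision processes

Claude

*Autonomous unpublished manuscript*

The turnpike integer of a discounted Markov decision process is the horizon from which onward every optimal first decision is also optimal for the infinite horizon. Lewis and Paul showed that it is bounded on any interval $[a,b]\subset(0,1)$ of discount factors over which the optimal policies do not change. We ask how good such a bound can be. Suppose there are $S\ge 80$ states, all probabilities and costs lie in $\{0,1/M,\dots,1\}$, and $a<b$ have denominators at most $M/2$. We show that the worst case has order exactly $S^2\log M/\log(1/b)$, which is $S$ times the known bound for one discount factor of the same precision. We then let the discount factor vary over time within a fixed rational interval, however short. If the optimal action in the initial state does not depend on how the factor varies, that state still has a finite uniform turnpike integer, but no computable function of the data bounds it. This holds with a fixed number of states, and for processes whose turnpike integers at constant discount factors are below an absolute constant. Even if one whole policy is uniquely optimal however the factor varies, the required horizon can be superpolynomial in the size of the input.

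*Key words:* Markov decision processes; turnpike integers; planning horizons; time-varying discounting; lower bounds

## 1. Introduction.

A turnpike theorem says that a planner who looks far enough ahead makes the same first decision as a planner who looks ahead forever. Such theorems justify rolling horizon procedures. To use one, the planner needs to know how far is far enough.

For finite Markov decision processes (MDPs), Shapiro (1968) proved that the necessary horizon $N(\alpha)$, called the turnpike integer, is finite at each discount factor $\alpha<1$. For rational data and a rational $\alpha$, the analysis of Tseng (1990) bounds it by a quantity linear in the number of states. Feinberg and Huang (2014) showed that dependence on the numerical data cannot be avoided.

Discount factors are seldom known exactly. Lewis and Paul (2019) therefore studied $N(\alpha)$ on intervals. They showed that it can blow up where the optimal policy changes, and that it is bounded on closed intervals that avoid such points. Their proof uses compactness and gives no numerical bound. Feinberg and He (2025) established further properties and upper bounds for this function. Lewis and Paul close by noting that discount rates are uncertain and may change over time. They recommend computing the turnpike integer at several candidate values and planning with the largest.

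In this paper we establish limits on how far their uniform theorem can be made quantitative, and on how far it extends to discount factors that change. Let $I=[a,b]$ have rational endpoints $0<a<b<1$. Consider MDPs with $S$ states whose probabilities and costs are multiples of $1/M$ in $[0,1]$.

- If the discount factor is an unknown constant in $I$ and the optimal policies do not change on $I$, the worst-case horizon is $\Theta(S^2\log M/\log(1/b))$. The constants are absolute, provided $S\ge80$ and $a,b$ have denominators at most $M/2$ (Theorems 1 and 2).
- If the discount factor varies within $I$ and the optimal action in a given state is unaffected, a uniform horizon for that state exists. It has no computable bound, even for fixed $S$ and $I$ (Theorem 3).
- If an entire policy is uniquely optimal however the factor varies within $I$, the uniform horizon can still exceed $\exp(cS^{1/3}(\log S)^{2/3})$ for large $S$, with $\log M\le S^{1/3}$ (Theorem 4).

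The processes in the second result look harmless at constant discount factors. One policy is uniquely optimal on all of $(0,1)$, and $N(\alpha)$ never exceeds an absolute constant. To our knowledge, neither the tight order in the first result nor the lower bounds in the other two were known.

Section 2 gives definitions and describes related work. Section 3 opens with a numerical example, and then treats constant discount factors (Section 3.1) and varying ones (Section 3.2). Section 4 considers a policy that is optimal under every variation. Section 5 concludes.

## 2. Background and Preliminaries.

Consider an MDP with finite state space $\mathbb X$, finite action sets $A(x)$, costs $c(x,u)$ and transition probabilities $p(y|x,u)$. We minimize expected discounted cost. Logarithms are natural.

A **discount path** is a sequence $\gamma=(\gamma_1,\gamma_2,\dots)$ in $[0,1)$ with $\sup_t\gamma_t<1$. The cost in period $t=0,1,\dots$ receives the weight
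$$D_t=\gamma_1\cdots\gamma_t,\qquad D_0=1.$$
We write $\sigma\gamma=(\gamma_2,\gamma_3,\dots)$ and identify a number $\alpha$ with the path $(\alpha,\alpha,\dots)$. With $v_{0,\gamma}=0$, the optimality equations are
$$Q_{n,\gamma}(x,u)=c(x,u)+\gamma_1\sum_y p(y|x,u)\,v_{n-1,\sigma\gamma}(y),\qquad v_{n,\gamma}(x)=\min_{u\in A(x)}Q_{n,\gamma}(x,u). \tag{1}$$
They hold for $1\le n\le\infty$, where $\infty-1=\infty$. Let $A_n(\gamma,x)$ be the set of minimizers in (1).

**Definition 1.** The **turnpike integer** $N(\gamma,x)$ is the least $N\ge1$ such that $A_n(\gamma,x)\subseteq A_\infty(\gamma,x)$ for all $n\ge N$. For an interval $I$, put
$$N(I,x)=\sup_{\alpha\in I}N(\alpha,x),\qquad N^{\mathrm{var}}(I,x)=\sup_{\gamma\in I^{\mathbb N}}N(\gamma,x).$$
When $x$ is omitted, we take the maximum over all states.

Thus $N(\alpha)$ and $N(I)$ are the quantities studied by Lewis and Paul. Their uniform theorem concerns closed intervals free of *break points* and *degenerate points*. On such an interval, the sets $A_\infty(\alpha,x)$ do not depend on $\alpha$.

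**Definition 2.** An MDP has **size** $(S,M)$ if it has at most $S$ states and all its probabilities and costs lie in $\{0,1/M,\dots,1\}$.

**Remark 1.** Adding one constant to all costs, or multiplying them by a positive constant, changes no set $A_n(\gamma,x)$. Every MDP with rational data can therefore be put in the form of Definition 2. We use negative costs in constructions when convenient.

The following estimate is standard.

**Lemma 1.** *Suppose the costs lie in $[0,1]$ and $0<a\le b<1$.*

(a) *Suppose $\gamma_t\le b$ for all $t$. If $Q_{\infty,\gamma}(x,u)-v_{\infty,\gamma}(x)\ge\delta$ for all $u\notin A_\infty(\gamma,x)$, where $0<\delta\le1$, then*
$$N(\gamma,x)\le 1+\frac{\log(1/\delta)+\log(1/(1-b))}{\log(1/b)}.$$

(b) *If $A_\infty(\gamma,x)$ is the same for all $\gamma\in[a,b]^{\mathbb N}$, then $N^{\mathrm{var}}([a,b],x)<\infty$.*

*Proof.* We have $0\le Q_{\infty,\gamma}-Q_{n,\gamma}\le b^n/(1-b)$. Once $b^n/(1-b)<\delta$, each $u\notin A_\infty(\gamma,x)$ satisfies $Q_{n,\gamma}(x,u)>v_{\infty,\gamma}(x)\ge v_{n,\gamma}(x)$. This proves (a). The same estimate shows that $Q_{\infty,\gamma}$ is a uniform limit of continuous functions on the compact space $[a,b]^{\mathbb N}$. Under the hypothesis of (b), one $\delta>0$ therefore works for all paths. ∎

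### 2.1. Related problems and techniques.

Lemma 1(b) belongs to the theory of forecast horizons for nonhomogeneous models, where uniqueness of the optimal first decision is a familiar sufficient condition. See Hopp et al. (1987) and Bès and Sethi (1988). Our concern is the length of the horizon.

Estimates for algebraic numbers have been used to locate the Blackwell discount threshold; see Grand-Clément and Petrik (2023), and Allamigeon et al. (2026) for sharper bounds on that threshold. Theorem 1 uses an estimate of the same kind. The polynomial in Theorem 2 adapts the close-root examples of Mignotte (1982).

Theorem 3 uses the infinite Post correspondence problem (Ruohonen 1985). Encoding its words as real numbers is an idea from the study of isolated thresholds of probabilistic automata (Bertoni et al. 1977, Blondel and Canterini 2003). Madani et al. (2003) derive related undecidability results for partially observed MDPs. In those models an input letter selects a transition matrix. Here the state is fully observed, the transition law is fixed, and only a scalar varies. The cycles of prime length in Theorem 4 go back to Stockmeyer and Meyer (1973).

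## 3. Turnpike bounds.

We begin with a small example.

**Example 1.** In the initial state we may *decline* a project, at no cost in any period, or *accept* it. Accepting costs $1.001$ in period 0, $-2.999$ in period 1, and $1.001$ in every later period. At a constant discount factor, the cost of accepting over $n\ge2$ periods is
$$\frac{(2\alpha-1)^2+0.001-1.001\,\alpha^n}{1-\alpha}.$$
Declining is thus uniquely optimal for the infinite horizon at every $\alpha\in[0,1)$. Table 1 lists some turnpike integers.

| $\alpha$ | 0.40 | 0.45 | 0.50 | 0.55 | 0.60 |
|---|---|---|---|---|---|
| $N(\alpha)$ | 4 | 6 | 10 | 8 | 7 |

TABLE 1. Turnpike integers in Example 1.

Along the path $(0.6,0.4,0.4,\dots)$, however, the infinite horizon cost of accepting is $-0.398$.

The example suggests two questions.

- A near tie produces a peak in $N(\alpha)$ although there is no break point. How high can such a peak be?
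- A varying discount factor can reverse the optimal decision. If we know that it does not, is the required horizon comparable to the one for constant factors?

### 3.1. Turnpike integers for an unknown constant discount factor.

We need a form of Liouville's inequality.

**Lemma 2.** *Let $R$ and $\tilde R$ be nonzero integer polynomials of degree at most $S$, bounded in modulus on the unit circle by $B$ and $\tilde B$, respectively. If $\tilde R(\xi)=0$ and $R(\xi)\neq0$, then $|R(\xi)|\ge B^{1-S}\tilde B^{-S}$.*

*Proof.* Let $\ell\prod_{i=1}^d(z-\xi_i)$ be the primitive minimal polynomial of $\xi=\xi_1$. It divides $\tilde R$ in $\mathbb Z[z]$. Hence $d\le S$, and its Mahler measure $|\ell|\prod_i\max(1,|\xi_i|)$ is at most that of $\tilde R$, which is at most $\tilde B$.

The number $\ell^S\prod_iR(\xi_i)$ is a resultant times a power of $\ell$, and is a nonzero integer. The maximum principle gives $|R(z)|\le B\max(1,|z|)^S$. Therefore $1\le|R(\xi)|B^{d-1}\tilde B^S$. Since $B\ge1$, the result follows. ∎

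Part (a) of the next theorem is essentially Tseng's bound, included for comparison. Part (b) is a quantitative form of the uniform turnpike theorem.

**Theorem 1.** *Consider an MDP of size $(S,M)$.*

(a) *If $\alpha\in(0,1)$ is a fraction with denominator at most $M$, then $N(\alpha)\le 6S\log M/\log(1/\alpha)$.*

(b) *Let $0<a<b<1$ be fractions with denominators at most $M$. If $A_\infty(\alpha,x)$ is the same for all $\alpha\in I=[a,b]$, then*
$$N(I,x)\le \frac{11\,S^2\log M}{\log(1/b)}.$$

*Proof.* We may assume there are exactly $S$ states. For a stationary policy $f$, let $P_f$ and $c_f$ be its transition matrix and cost vector. For a state $y$ and an action $u\in A(y)$, define
$$R_{f,y,u}(\alpha)=M^{S+1}\det\begin{pmatrix}\mathrm{Id}-\alpha P_f& c_f\\ e_y-\alpha p(\cdot|y,u)& c(y,u)\end{pmatrix},$$
where $e_y$ is a unit row vector. This is an integer polynomial of degree at most $S$. On the unit circle each row of the matrix has $\ell^1$ norm at most 3, so the polynomial is bounded there by $B=(3M)^{S+1}$.

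Let $v^f_\alpha=(\mathrm{Id}-\alpha P_f)^{-1}c_f$. The Schur complement formula gives
$$c(y,u)+\alpha\sum_{y'}p(y'|y,u)v^f_\alpha(y')-v^f_\alpha(y)=\frac{R_{f,y,u}(\alpha)}{M^{S+1}\det(\mathrm{Id}-\alpha P_f)}. \tag{2}$$
For $\alpha\in[0,1)$ the denominator is positive and at most $2^SM^{S+1}\le B$. The policy $f$ is optimal at $\alpha$ exactly when $R_{f,y,u}(\alpha)\ge0$ for all $(y,u)$. In that case the left side of (2) is $Q_{\infty,\alpha}(y,u)-v_{\infty,\alpha}(y)$.

For (a), a positive value of $R_{f,y,u}(\alpha)$ is at least $M^{-S}$. Lemma 1(a) applies with $\delta=M^{-3S-1}$. Since $1/M\le\alpha\le1-1/M$, it gives $N(\alpha)\le(3S+3)\log M/\log(1/\alpha)$.

For (b), the part of $I$ on which a given $f$ is optimal is a finite union of closed intervals, possibly single points. Each endpoint is $a$, $b$, or a root of a nonzero polynomial $R_{f,y,u}$. As $f$ varies, these intervals cover $I$.

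Fix one of them, say $J$, and an action $u$ that is not optimal at $x$. By hypothesis, $R=R_{f,x,u}$ is positive on all of $J$. It attains its minimum on $J$ at a point $\xi$ that is an endpoint of $J$ or a root of the nonzero polynomial $R'$. By Bernstein's inequality, $|R'|\le SB$ on the unit circle. So in every case $\xi$ is a root of a nonzero integer polynomial of degree at most $S$ that is bounded by $SB$ on the unit circle.

By Lemma 2 and (2), we may take $\delta=(SB^2)^{-S}$ throughout $I$. The hypothesis on $a,b$ forces $M\ge3$, so
$$\log\frac1\delta+\log\frac1{1-b}\le S\log S+2S(S+1)\log(3M)+\log M\le10S^2\log M.$$
Lemma 1(a) and the inequality $\log(1/b)\le\log M$ complete the proof. ∎

The extra factor of $S$ is necessary, even with a single binary decision.

**Theorem 2.** *Let $S\ge80$, and let $0<a<b<1$ be fractions with denominators at most $M/2$. There is an MDP of size $(S,M)$ with two stationary policies, one of which is uniquely optimal for all $\alpha\in(0,1)$, such that*
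$$N([a,b])\ge\frac{S^2\log M}{400\log(1/b)}.$$

*Proof.* By a *network* we mean an acyclic directed graph with a source and a terminal $\tau$. Its edge weights are integer multiples of $1/M$, and the absolute weights leaving any node sum to at most 1. Its polynomial is
$$F(\alpha)=\sum_{\text{paths from the source to }\tau}(\text{product of weights})\,\alpha^{\text{length}}.$$

A network defines an MDP with two states $y^+,y^-$ for each node $y$. An edge from $y$ to $y'$ of weight $q$ moves $y^\pm$ with probability $|q|$ to $y'^{\pm}$ if $q>0$, and to $y'^{\mp}$ if $q<0$. Unused probability goes to $\tau^-$. Both $\tau^+$ and $\tau^-$ are absorbing. The cost is 1 in $\tau^+$ and 0 elsewhere. Finally, we merge the two copies of the source into one state $x_0$ with actions $+$ and $-$.

Paths with positive product lead to $\tau^+$ under action $+$, and paths with negative product do so under action $-$. Reaching $\tau^+$ in period $j\le n$ costs $(\alpha^j-\alpha^n)/(1-\alpha)$ over $n$ periods. Hence, for $\deg F\le n\le\infty$,
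$$Q_{n,\alpha}(x_0,+)-Q_{n,\alpha}(x_0,-)=\frac{F(\alpha)-\alpha^nF(1)}{1-\alpha}. \tag{3}$$

Write $b=b_1/b_2$ in lowest terms and $z=\alpha/M$. Counting only nonterminal nodes, we have the following networks.

- A single edge of weight $1/M$ realizes $z$ with one node.
- Two nodes realize $Y=z(b_2\alpha-b_1)$. Use a direct edge of weight $-b_1/M$ and a two-edge path with weights $b_2/M$ and 1. This is allowed because $b_1+b_2\le M$.
- Two networks in series realize $F_1F_2$ with no extra node. With a common terminal and one new source, they realize $z(F_1+F_2)$.

Put $k=\lfloor(S-19)/12\rfloor$, so that $k\ge5$ and $k\ge S/20$. Define
$$U=z(Y+z^{k+1})=z^2(b_2\alpha-b_1+z^k),\qquad F=z(U^2+Y^{2k}).$$
The polynomial $U$ uses $k+4$ nodes and $F$ uses $6k+9$. The MDP has $12k+19\le S$ states, and $\deg F=4k+1$. Since $U$ and $Y$ have no common positive zero, $F>0$ on $(0,1]$. By (3), action $-$ is uniquely optimal for the infinite horizon at every $\alpha\in(0,1)$.

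The increasing function $b_2\alpha-b_1+z^k$ is positive at $b$. It is negative at $a$ and at $b^2$, because $b_2a-b_1\le-2/M$ and $b_2b^2-b_1\le-b$. So it has a root $\alpha_0$ with $\max(a,b^2)<\alpha_0<b$. At that point $U=0$ and $|Y|\le M^{-k-1}$. Also $F(1)\ge U(1)^2/M\ge M^{-5}$. Therefore
$$F(\alpha_0)/F(1)\le M^{4-2k(k+1)}\le M^{-2k^2}.$$

Let $n=\lfloor k^2\log M/\log(1/b)\rfloor$. Then $n\ge k^2\ge\deg F$ and $\alpha_0^n>b^{2n}\ge M^{-2k^2}$. By (3), action $+$ is uniquely optimal for horizon $n$ at $\alpha_0$. Hence $N(\alpha_0)\ge n+1$, which proves the theorem. ∎

**Remark 2.** Suppose a planner computes $N(\alpha)$ at *every* fraction in $[a,b]$ with denominator at most $M$ and takes the maximum. By Theorem 1(a), for the MDP of Theorem 2 the true value $N([a,b])$ is at least $S/2400$ times this estimate.

### 3.2. Turnpike integers for a varying discount factor.

We now show that Lemma 1(b) has no computable counterpart. The idea is to let the discount path spell out a computation. Actions that are never worthwhile at a constant discount factor become optimal when the path shows particular patterns, and these actions check the computation.

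Fix a deterministic Turing machine $\mathcal U$ with an undecidable halting problem. We take its tape to be infinite to the right, with a head that never leaves the tape. It halts when no instruction applies. The next lemma is the usual reduction to Post's correspondence problem.

**Lemma 3.** *There are a finite alphabet $\Sigma$ and pairs $(g_i,h_i)$, $1\le i\le m$, of nonempty words with the following property. From any input $\omega$ of $\mathcal U$ one can compute a nonempty word $w$ such that:*

(a) *if $\mathcal U$ runs for at least $T\ge1$ steps on $\omega$, there are indices for which $g_{i_1}\cdots g_{i_T}$ is a prefix of $wh_{i_1}\cdots h_{i_T}$;*

(b) *if $\mathcal U$ halts on $\omega$, no infinite sequence of indices satisfies $g_{i_1}g_{i_2}\cdots=wh_{i_1}h_{i_2}\cdots$.*

*Proof.* Write a configuration as the tape contents followed by $\#$, with the machine state inserted just before the scanned cell. Let $\square$ be the blank, and let $w=q_0\omega\square\#$ be the initial configuration. Use the following pairs:

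- $(\#,\square\#)$, and $(s,s)$ for each tape symbol $s$;
- $(qs,s'q')$ for each instruction that reads $s$ in state $q$, writes $s'$, enters $q'$ and moves right;
- $(rqs,q'rs')$ for each such instruction that moves left, and each tape symbol $r$.

The only $g_i$ containing $\#$ is $\#$ itself, and at most one $g_i$ can cover the machine state in a configuration. So no concatenation of the $g_i$ begins with a halted configuration. Any other configuration of the run has a unique factorization into the $g_i$, and every concatenation beginning with that configuration begins with this factorization. Replacing each factor $g_i$ by $h_i$ gives the next configuration, with one more trailing blank.

By induction, an infinite solution must factor all configurations of the run in order. This proves (b). For (a), factor the first $T$ configurations and keep the first $T$ indices. ∎

**Theorem 3.** *There are absolute constants $S_0$ and $N_0$ with the following property. Given rationals $0<a<b<1$ and an input $\omega$, one can compute an MDP with rational data, $S_0$ states, at most $S_0$ actions per state, and a state $x_0$, such that the following hold for $I=[a,b]$.*

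(a) *One stationary policy is uniquely optimal for every constant $\alpha\in(0,1)$, and $N(\alpha)\le N_0$ for all $\alpha\in[0,1)$.*

(b) *If $\mathcal U$ halts on $\omega$ after $T$ steps, then the same action is uniquely optimal at $x_0$ for every $\gamma\in I^{\mathbb N}$, and $T\le N^{\mathrm{var}}(I,x_0)<\infty$.*

(c) *If $\mathcal U$ does not halt on $\omega$, then $N^{\mathrm{var}}(I,x_0)=\infty$.*

*Proof.* We construct the MDP in three steps and then verify the claims.

*Step 1: Cost streams that recognize patterns.* Fix $K\ge3$ with $2^{K-2}\ge m$. Choose distinct **blocks** $\beta^1,\dots,\beta^m\in\{a,b\}^K$, each beginning with $(b,a)$. Let $s^i_t=1$ if $\beta^i_t=a$, and $s^i_t=-1$ otherwise. For rationals $\eta>0$ and $\Lambda\ge1$, define
$$P_i(\gamma)=\Lambda\Big[b(b-\gamma_1)+\gamma_1(\gamma_2-a)+\eta\sum_{t=3}^K D_{t-1}s^i_t(\gamma_t-\beta^i_t)\Big].$$
On $I^{\mathbb N}$ every term is nonnegative, and $P_i(\gamma)=0$ exactly when $\gamma$ begins with $\beta^i$.

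At a constant $\alpha$, the first two terms in the bracket sum to $(\alpha-b)^2+(b-a)\alpha$, which has a positive minimum on $[0,1]$. We can therefore choose $\eta$ small and then $\Lambda$ large so that
$$P_i(\alpha)\ge3\quad(0\le\alpha\le1),\qquad P_i(\beta^j)\ge3\quad(j\ne i). \tag{4}$$
Since $D_{t-1}\gamma_t=D_t$, the function $P_i$ is the discounted value of a fixed cost stream:
$$P_i(\gamma)=\sum_{t=0}^K\pi_{i,t}D_t,\qquad \pi_{i,0}=\Lambda b^2,\quad \pi_{i,1}=-\Lambda(a+b).$$
Put $C=2\max_i\sum_t|\pi_{i,t}|$. By (4), $C\ge6$.

*Step 2: Three stations.* Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. Choose a rational $\theta>0$ with
$$\theta\le\frac{a^K}{4C},\qquad \frac{|\Sigma|\theta^2}{1-\theta^2}\le\frac14.$$
For a finite or infinite word $y$, let $\langle y\rangle=\sum_jy_j\theta^{2j}\in[0,1/4]$. For finite $y$ we have $\langle yy'\rangle=\langle y\rangle+\theta^{2|y|}\langle y'\rangle$. Distinct infinite words have distinct values, since a first difference in position $j$ separates them by at least $\frac34\theta^{2j}$.

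The MDP has a cost-free absorbing sink and three states $G,H,V$, called **stations**. Each station has parameters $(\kappa_i,\lambda_i)$, $1\le i\le m$, given by
$$G:\ (\langle g_i\rangle,\theta^{2|g_i|}),\qquad H:\ (\langle h_i\rangle,\theta^{2|h_i|}),\qquad V:\ (0,\theta).$$
Let $\rho_i=\lambda_i/(\beta^i_1\cdots\beta^i_K)$, so that $0<\rho_i\le1/(4C)$.

At a station, the action *quit* costs 1 and leads to the sink. The action *test $i$* costs $\pi_{i,0}+\kappa_i$ and has three outcomes:

- with probability $1/2$, the process passes through $K$ states with costs $2\pi_{i,1},\dots,2\pi_{i,K}$ and then enters the sink;
- with probability $\rho_i$, it passes through $K-1$ cost-free states and returns to the same station, $K$ periods after the test;
- otherwise it enters the sink.

Write $X_n(\gamma)=v_{n,\gamma}(X)$ for a station $X$. Quitting gives $X_n\le1$. Induction on $n$ gives $X_n\ge-C$, since a test costs at least $-C/2-\rho_iC$. Thus $|X_n|\le C$ for all $n\le\infty$. For $K+1\le n\le\infty$,
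$$X_n(\gamma)=\min\Big\{1,\ \min_i\big[P_i(\gamma)+\kappa_i+\rho_iD_KX_{n-K}(\sigma^K\gamma)\big]\Big\}. \tag{5}$$
Here $0\le\kappa_i\le1/4$, and the last term has absolute value at most $1/4$. For these $n$, (4) yields
$$X_n(\gamma)=1,\ \text{with quitting uniquely optimal,}\qquad\text{if }\gamma_1=\dots=\gamma_K; \tag{6}$$
$$X_n(\gamma)=\kappa_i+\lambda_iX_{n-K}(\sigma^K\gamma)\qquad\text{if }\gamma\text{ begins with }\beta^i. \tag{7}$$

We claim that $V_\infty\ge0$ on $I^{\mathbb N}$, and that $V_\infty(\gamma)=0$ only if $\gamma$ is an infinite concatenation of blocks. Let $\mu$ be the infimum of $V_\infty$ on $I^{\mathbb N}$. By (5), $\mu\ge\min(0,\mu/2)$, so $\mu\ge0$. If $V_\infty(\gamma)=0$, then (5) gives an $i$ with $P_i(\gamma)=0$ and $V_\infty(\sigma^K\gamma)=0$. Iterating proves the claim.

*Step 3: The initial decision.* Let $\nu$ be the following transition. With probability $\langle w\rangle$, go to a state that costs 1 and leads to the sink. With probability $\theta^{2|w|}$, go to $H$. Otherwise go to the sink. With $n\ge1$ periods remaining after this transition, the expected value is
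$$W_n=\langle w\rangle+\theta^{2|w|}H_n.$$

Add three cost-free states $x_0,x_1,x_2$.

- In $x_1$ we choose between moving to $G$ and moving according to $\nu$.
- From $x_2$ the process moves to $G$, to $V$, or according to $\nu$, each with probability $1/3$.
- In $x_0$, the action *wait* leads to $x_1$ with probability $2/3$ and to the sink otherwise. The action *commit* leads to $x_2$.

The numbers of states and actions depend only on $m$ and $K$. Since $G+W-2\min(G,W)=|G-W|$, for $1\le n\le\infty$ we have
$$Q_{n+2,\gamma}(x_0,\text{commit})-Q_{n+2,\gamma}(x_0,\text{wait})=\frac{\gamma_1\gamma_2}{3}\Big[V_n+|G_n-W_n|\Big](\sigma^2\gamma). \tag{8}$$

*Step 4: Constant discount factors.* Let $\alpha\in(0,1)$ and $K+1\le n\le\infty$. By (6), $G_n=V_n=1$ and $W_n\le1/2$. So for every horizon of at least $K+3$ periods, including the infinite one, the unique optimal actions are *quit* at the stations, $\nu$ at $x_1$, and *wait* at $x_0$. Since $N(0)=1$, part (a) holds with $N_0=K+3$.

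*Step 5: The halting case.* Suppose $\mathcal U$ halts on $\omega$, and let $\gamma\in I^{\mathbb N}$. If $V_\infty(\sigma^2\gamma)>0$, then (8) is positive for $n=\infty$. Otherwise $V_\infty(\sigma^2\gamma)=0$ and $\sigma^2\gamma=\beta^{i_1}\beta^{i_2}\cdots$. Iterating (7) then gives
$$G_\infty(\sigma^2\gamma)=\langle g_{i_1}g_{i_2}\cdots\rangle,\qquad W_\infty(\sigma^2\gamma)=\langle wh_{i_1}h_{i_2}\cdots\rangle.$$
These differ by Lemma 3(b), so (8) is again positive. Thus *wait* is uniquely optimal for every path, and Lemma 1(b) gives $N^{\mathrm{var}}(I,x_0)<\infty$.

*Step 6: The lower bound.* Suppose $\mathcal U$ runs for at least $T\ge1$ steps, whether or not it halts later. Take indices as in Lemma 3(a), and put $g=g_{i_1}\cdots g_{i_T}$ and $h=wh_{i_1}\cdots h_{i_T}$. Choose $\gamma\in I^{\mathbb N}$ with
$$\sigma^2\gamma=\beta^{i_1}\cdots\beta^{i_T}\,b\,b\,b\cdots.$$
By (6) and (7), $V_\infty(\sigma^2\gamma)=\theta^T>0$. So *wait* is uniquely optimal for the infinite horizon.

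Now let $n=KT+2$. Applying (7) $T$ times gives, at $\sigma^2\gamma$,
$$V_n=\theta^TV_2(b),\qquad G_n=\langle g\rangle+\theta^{2|g|}G_2(b),\qquad W_n=\langle h\rangle+\theta^{2|h|}H_2(b).$$
Using any test at $V$ shows that $V_2(b)\le\pi_{i,0}+b\pi_{i,1}=-\Lambda ab\le-ab$. Since $g$ is a prefix of $h$ and $|g|\ge T$,
$$|G_n-W_n|\le\theta^{2T}\big(\tfrac14+2C\big)\le3C\theta^{T+1}<ab\,\theta^T.$$
Hence (8) is negative, and *commit* is uniquely optimal for horizon $KT+4$. It follows that $N(\gamma,x_0)>T$. This completes (b), and letting $T\to\infty$ proves (c). ∎

**Corollary 1.** *Fix $I=[a,b]$ with rational $0<a<b<1$. No computable function of $M$ bounds $N^{\mathrm{var}}(I,x_0)$ over the MDPs of size $(S_0,M)$ that satisfy Theorem 3(a) and have the same unique optimal action at $x_0$ for every path in $I^{\mathbb N}$.*

*Proof.* Given $\omega$, construct the MDP and compute $M$ as in Remark 1. By Theorem 3(b), such a function would bound the running time of $\mathcal U$ whenever it halts. This would decide the halting problem. ∎

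#### 3.2.1. Discussion.

Theorem 1(b) and Corollary 1 have parallel hypotheses: the optimal action in one state is the same in every scenario under consideration. For constant scenarios, the horizon is logarithmic in $M$ when $S$ and $I$ are fixed. For varying scenarios it has no computable bound, however small $b-a$ is.

By (8), *wait* is optimal for every path in $I^{\mathbb N}$ even when the machine does not halt. What fails in that case is uniqueness. A path on which *commit* ties with *wait* plays the role of a degenerate point in the sense of Lewis and Paul. Such a path can exist although no constant discount factor in $(0,1)$ is degenerate.

## 4. Turnpike integers when one policy is optimal for every path.

In Theorem 3, the optimal actions at the stations depend on the path. We now require one stationary policy to be uniquely optimal in all states and for all paths. This still does not restore a polynomial bound.

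**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $I=[a,b]$ with rational $0<a<b<1$. For every sufficiently large $S$ there is an MDP of size $(S,M)$, with $\log M\le S^{1/3}$ and only two stationary policies, such that one policy is uniquely optimal for all $\gamma\in I^{\mathbb N}$ and*
$$N^{\mathrm{var}}(I)\ge\exp\big(c\,S^{1/3}(\log S)^{2/3}\big).$$

*Proof.* Let $p_1,\dots,p_k$ be the first $k\ge2$ primes, and let $T$ be their product. For $n\ge1$, let $e_i(n)=1$ if $p_i$ divides $n$, and $e_i(n)=0$ otherwise. Put
$$E_j(n)=e_1(n)\cdots e_j(n),\qquad m_j(n)=e_j(n)+\sum_{i<j}\big(1-e_i(n)\big),$$
with $E_0=1$. Note that $E_k(n)=1$ exactly when $T$ divides $n$.

Define a bounded sequence by $\phi_0=0$ and
$$\phi_{nk-j+1}=a^{j-1}\big[b(m_j(n)-1)+(b-a)E_{j-1}(n)\big],\qquad n\ge1,\quad1\le j\le k.$$
Let $\psi(y)=\min(ay,by)$. We claim that
$$\psi(\phi_{nk-j+1})=a^{j}\big[b(m_j(n)-1)+(b-a)E_{j}(n)\big]. \tag{9}$$
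If $m_j(n)\ge1$, then $\phi_{nk-j+1}\ge0$ and $E_j(n)=E_{j-1}(n)$, so (9) holds. If $m_j(n)=0$, then $E_{j-1}(n)=1$, $E_j(n)=0$ and $\phi_{nk-j+1}=-a^j$. Both sides of (9) then equal $-a^jb$.

Set $\varepsilon_{(n-1)k}=a^k(b-a)E_k(n)$ for $n\ge1$, and $\varepsilon_t=0$ when $k$ does not divide $t$. The first positive $\varepsilon_t$ occurs at $t=(T-1)k$. Consider the cost stream
$$c_t=\phi_t-\psi(\phi_{t+1})+\varepsilon_t,\qquad t\ge0. \tag{10}$$

We first show that a small Markov chain produces this stream. By (9), all the products $E_j$ cancel in (10). For $n\ge1$,
$$c_{nk-j}=a^jb\,\big(m_{j+1}(n)-m_j(n)\big)\qquad(1\le j<k),$$
$$c_{nk}=b\,e_1(n)-a-a^kb\,\big(m_k(n+1)-1\big).$$
These expressions are affine in the $e_i$, with coefficients that depend only on the period modulo $k$. Hence $c_t=\sum_{i=1}^kc_t^{(i)}$ for $t\ge1$, where $c^{(i)}$ has period $kp_i$. We include the constant terms in $c^{(1)}$.

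The MDP has one decision state $x_0$. The action *decline* costs nothing and leads to a cost-free absorbing state. The action *accept* costs $c_0$ and leads, with probability $1/k$ each, to one of $k$ deterministic cycles. Cycle $i$ has $kp_i$ states and charges $kc_t^{(i)}$ in period $t$. The expected cost of accepting in period $t$ is therefore $c_t$.

Next we compare the two actions. For any $\gamma\in I^{\mathbb N}$ and any horizon $L$, (10) telescopes to
$$\sum_{t<L}D_tc_t=-D_L\phi_L+\sum_{t<L}D_t\big[\gamma_{t+1}\phi_{t+1}-\psi(\phi_{t+1})+\varepsilon_t\big]. \tag{11}$$
Each bracket is at least $\varepsilon_t\ge0$, and some $\varepsilon_t$ is positive. Letting $L\to\infty$ shows that accepting has positive cost. So declining is uniquely optimal for every path.

Now take $\gamma_t=a$ when $\phi_t\ge0$, and $\gamma_t=b$ otherwise. Let $L=(T-2)k$. Every bracket in (11) vanishes. Since $T-2$ is even, $\phi_L=b-a$. Accepting thus costs $-D_L(b-a)<0$ over $L$ periods, and
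$$N^{\mathrm{var}}(I)>(T-2)k\ge T\ge k!.$$

It remains to estimate the size. By Chebyshev's bounds on primes, the MDP has $2+k\sum_ip_i=\Theta(k^3\log k)$ states. The largest $k$ for which this is at most $S$ satisfies $k=\Theta((S/\log S)^{1/3})$. Hence $\log k!=\Theta(S^{1/3}(\log S)^{2/3})$.

Let $d$ be a common denominator of $a$ and $b$. The costs are multiples of $d^{-k-1}$ and have absolute value $O(k^2)$. The probabilities are multiples of $1/k$. After the normalization of Remark 1, $\log M=O(k\log d)$, which is at most $S^{1/3}$ for large $S$. ∎

For these same MDPs, Theorem 1(b) gives $N(I)=O(S^{7/3})$ when $I$ is fixed.

## 5. Discussion and Conclusion

For a constant discount factor and rational data, the uniform turnpike theorem has a polynomial bound, and Theorems 1 and 2 identify its order. Not knowing the constant can cost a factor proportional to the number of states. A grid of candidate values at the precision of the data can miss this factor.

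When the discount factor changes over time, turnpike integers at constant values provide no guarantee. This remains so if one computes them at every point of $[0,1)$ and also knows that the variation cannot alter the optimal first decision. These statements concern exact identification of that decision. For costs in $[0,1]$, the loss from an $n$-period optimal first action is always at most $b^n/(1-b)$. A planner who expects rates to move can therefore choose the horizon from a tolerance on cost, which requires no separation between actions.

Under the hypothesis of Section 4, we have ruled out a polynomial bound but have not decided whether a computable one exists. It would also be useful to know how the horizon grows when the discount factor may be revised only a limited number of times.

## References

Allamigeon, X., S. Gaubert, J. Grand-Clément, R. Katz. 2026. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

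Bertoni, A., G. Mauri, M. Torelli. 1977. Some recursively unsolvable problems relating to isolated cutpoints in probabilistic automata. *Proc. ICALP*, Lecture Notes in Computer Science 52. Springer, 87–94.

Bès, C., S. P. Sethi. 1988. Concepts of forecast and decision horizons: Applications to dynamic stochastic optimization problems. *Mathematics of Operations Research* **13**(2) 295–310.

Blondel, V. D., V. Canterini. 2003. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* **36**(3) 231–245.

Feinberg, E. A., G. He. 2025. Properties of turnpike functions for discounted finite MDPs. arXiv:2502.05375.

Feinberg, E. A., J. Huang. 2014. The value iteration algorithm is not strongly polynomial for discounted dynamic programming. *Operations Research Letters* **42**(2) 130–131.

Grand-Clément, J., M. Petrik. 2023. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. *Advances in Neural Information Processing Systems* **36**.

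Hopp, W. J., J. C. Bean, R. L. Smith. 1987. A new optimality criterion for nonhomogeneous Markov decision processes. *Operations Research* **35**(6) 875–883.

Lewis, M. E., A. Paul. 2019. Uniform turnpike theorems for finite Markov decision processes. *Mathematics of Operations Research* **44**(4) 1145–1160.

Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

Mignotte, M. 1982. Some useful bounds. *Computer Algebra: Symbolic and Algebraic Computation*. Springer, 259–263.

Ruohonen, K. 1985. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik* **21**(12) 579–595.

Shapiro, J. F. 1968. Turnpike planning horizons for a Markovian decision model. *Management Science* **14**(5) 292–300.

Stockmeyer, L. J., A. R. Meyer. 1973. Word problems requiring exponential time. *Proc. 5th ACM Symposium on Theory of Computing*, 1–9.

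Tseng, P. 1990. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. *Operations Research Letters* **9**(5) 287–297.
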